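\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\title{Schwartz's Conjecture Holds in All Tournaments\\ of Size at Most 19}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schwartz's Conjecture asserts that a tournament has only one minimal $\tau$-retentive set, where $\tau$ is the tournament equilibrium set. It fails in a tournament of size 24, and it was known to hold up to size 14. We prove that it holds in all tournaments of size at most 19. More generally, in a tournament of any size, two distinct minimal $\tau$-retentive sets have at least 20 vertices in total. If one of them has at most 7 vertices, then the other has at least 15, and if one has 3 vertices, then the other has at least 25. The proofs of these bounds use no computer search. They rest on a study of the inneighbors that a vertex of one retentive set has in the other. The sizes 20 to 23 remain open.
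\end{abstract}

\section{Introduction}

Collective decisions are often based on pairwise majority comparisons. In the absence of ties, the outcomes of these comparisons form a tournament. An alternative that wins all of its comparisons is the natural choice, but majority cycles may leave no such alternative. Tournament solutions are rules that select a nonempty set of winners in every case.

One of these rules is the \emph{tournament equilibrium set} $\tau$ of Schwartz~\cite{Schwartz}. A nonempty set of alternatives is $\tau$-retentive if, along with each member, it contains the alternatives that $\tau$ selects among the inneighbors of that member. The winners are the members of the minimal $\tau$-retentive sets. Schwartz conjectured that there is always just one minimal $\tau$-retentive set. This turned out to be equivalent to $\tau$ having any one of several basic properties, among them monotonicity and the strong superset property~\cite{Houy,LLL}.

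The conjecture is false. Brandt et al.~\cite{BCK} refuted it by a probabilistic argument, and Brandt and Seedig~\cite{BS} found a counterexample of size 24 (see also~\cite{BBSS}). However, $\tau$ keeps the above properties on all tournaments smaller than the smallest counterexample, so it matters how large that counterexample is. Brandt, Fischer, Harrenstein and Mair~\cite{BFHM} verified the conjecture up to size 12 by exhaustive search. Yang~\cite{Yang} reached size 14 by listing the possible minimal $\tau$-retentive sets of size at most 7, partly by computer, and excluding pairs of small retentive sets case by case. To our knowledge this is the best bound so far, and it is the one quoted in the recent work of Dickey and Terzoglou~\cite{DT}. The conjecture is also known for several infinite classes~\cite{DT,MSY,Yang}, for instance for tournaments that have a vertex with at most four inneighbors~\cite{DT}.

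In this paper, we raise the bound from 14 to 19. The smallest counterexample therefore has between 20 and 24 vertices. As in~\cite{Yang}, we obtain the bound by excluding pairs $(j,k)$ as the sizes of two minimal $\tau$-retentive sets, whatever the size of the surrounding tournament. Table~\ref{tab:summary} compares the excluded pairs. We also apply our tools to two conjectures on captains posed in~\cite{Yang}.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
$j$ & & 3 & 5 & 6 & 7 & 8 & 9\\
\midrule
Yang~\cite{Yang} & $k\le$ & 12 & 10 & 8 & 7 & -- & --\\
This paper & $k\le$ & 24 & 14 & 14 & 14 & 11 & 10\\
\bottomrule
\end{tabular}
\caption{Sizes $j\le k$ that two distinct minimal $\tau$-retentive sets cannot have. The values $j=1,2,4$ are excluded for every $k$ in~\cite{Yang}.}
\label{tab:summary}
\end{table}

Our method is to count the arcs between two disjoint retentive sets $A$ and $B$. Dickey and Terzoglou~\cite{DT} use the fact that each of the two sets contains two inneighbors of every vertex outside it. We show that for small $A$ and $B$, all but a few vertices have at least five inneighbors in the other set, and the remaining ones have four. Since there are only $|A||B|$ arcs between the sets, they cannot both be small. We need no list of small retentive sets.

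The idea that captains in one retentive set restrict the arcs to the other is due to Yang~\cite{Yang}. One of our tools, Lemma~\ref{lem:meet}, corresponds to a computational finding of Brandt, Brill, Seedig and Suksompong~\cite{BBSS}, who report that the smallest tournament in which $\tau$ violates their local reversal property $\mathit{LRS}_{\mathit{IN}}$ has size 13. We give a short direct proof of the form that we need.

\section{Preliminaries}

\textbf{Tournament.} A \emph{tournament} $T=(V,\succ)$ consists of a finite nonempty vertex set $V$ and a complete asymmetric relation $\succ$ on $V$. Its \emph{size} is $|V|$. We say that $u$ \emph{dominates} $v$ if $u\succ v$, and that $u$ dominates a set if it dominates all members of the set. For $U\subseteq V$ and $v\in V$, let
\[
N^-_U(v)=\{u\in U\mid u\succ v\}\quad\text{and}\quad N^+_U(v)=\{u\in U\mid v\succ u\}
\]
be the sets of \emph{inneighbors} and \emph{outneighbors} of $v$ in $U$. The subtournament induced by $U$ is $T[U]$. A \emph{source} of $U$ is a vertex of $U$ with no inneighbor in $U$. Every nonempty $U$ contains a vertex with at most $(|U|-1)/2$ inneighbors in $U$.

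\smallskip
\noindent\textbf{Tournament Equilibrium Set.} A nonempty set $R\subseteq V$ is \emph{$\tau$-retentive} if $\tau(T[N^-_V(v)])\subseteq R$ for all $v\in R$ with $N^-_V(v)\neq\emptyset$. The set $\tau(T)$ is the union of the inclusion-minimal $\tau$-retentive sets. A nonempty intersection of $\tau$-retentive sets is $\tau$-retentive, so distinct minimal ones are disjoint. Following~\cite{Yang}, we call $T$ a \emph{$(T_j,T_k)$-$\tau$-retentive tournament} if it has two distinct minimal $\tau$-retentive sets of sizes $j$ and $k$.

\smallskip
\noindent\textbf{Captain.} For $p,q\in U$, we call $p$ the \emph{captain} of $q$ in $U$ if $p$ is the source of $N^-_U(q)$~\cite{Yang}. Equivalently, $p\succ q$ and no vertex of $U$ dominates $\{p,q\}$. When $U$ is not mentioned, $U=V$. The \emph{directed domination graph} of $T$ has an arc from $p$ to $q$ whenever $p$ is the captain of $q$.

\smallskip
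\noindent\textbf{Core.} We work with a relaxation of retentiveness that survives the deletion of outside vertices. A nonempty set $H\subseteq U$ is a \emph{core} of $U$ if, for every $v\in H$ with $N^-_U(v)\neq\emptyset$, some core of $N^-_U(v)$ is contained in $H$. This is a recursion on $|U|$. A core of $U$ is \emph{minimal} if no proper subset of it is a core of $U$.

\begin{lemma}\label{lem:core}
Let $U\subseteq V$ be nonempty.
\begin{enumerate}
\item[(a)] Every $\tau$-retentive set of $T[U]$ is a core of $U$.
\item[(b)] If $H$ is a core of $U$ and $H\subseteq W\subseteq U$, then $H$ is a core of $W$.
\item[(c)] No vertex of $U$ dominates a core of $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $|U|$.

(a) Let $R$ be $\tau$-retentive and let $v\in R$ have an inneighbor in $U$. Then $R$ contains a $\tau$-retentive set of $T[N^-_U(v)]$, which by induction is a core of $N^-_U(v)$.

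(b) Let $v\in H$ have an inneighbor in $W$, and let $K\subseteq H$ be a core of $N^-_U(v)$. Then $K\subseteq N^-_W(v)\subseteq N^-_U(v)$, so by induction $K$ is a core of $N^-_W(v)$.

(c) Suppose that $y\in U$ dominates a core $H$, and take $v\in H$. Then $y$ lies in $N^-_U(v)$ and dominates a core of $N^-_U(v)$, contrary to the induction hypothesis.
\end{proof}

If $U$ has a source $s$, then by (c) its only minimal core is $\{s\}$. We call this core \emph{trivial}. By definition, every core of size one is of this kind.

Let $H$ be a nontrivial minimal core of $U$. Then $U$ has no source, and for each $v\in H$ we fix a minimal core $H_v$ of $N^-_U(v)$ with $H_v\subseteq H$. We call $H_v$ the \emph{local core} of $H$ at $v$. It is always regarded as a core of $N^-_U(v)$, and if it is nontrivial, it has fixed local cores of its own. If $H_v=\{p\}$, then $p$ is the captain of $v$ in $U$, and we call $\{p,v\}$ a \emph{captain pair} of $H$. No vertex of $U$ dominates a captain pair.

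\begin{lemma}\label{lem:min}
Let $H$ be a minimal core of $U$.
\begin{enumerate}
\item[(a)] Every $y\in U$ has an inneighbor in $H$, unless $H=\{y\}$. In particular, $|H|\neq2$.
\item[(b)] If $H$ is nontrivial, $v\in H$, and $N^-_H(v)$ has a source $p$, then $\{p,v\}$ is a captain pair.
\item[(c)] Suppose that $H$ is nontrivial and has no captain pair. If $u\in H_v$, then $u$ dominates $v$ and some vertex of $N^-_H(v)$. Moreover, every $v\in H$ has at least three inneighbors and at least two outneighbors in $H$, and so $|H_v|\le |H|-3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $y\notin H$ this is Lemma~\ref{lem:core}(c). If $y\in H$ and $H$ is nontrivial, take any vertex of $H_y$.

(b) The vertex $p$ has no inneighbor in $H_v$, so $H_v=\{p\}$ by (a).

(c) Every vertex of a nontrivial minimal core lies in one of its local cores, since otherwise its removal would leave a core. Applied to the nontrivial core $H_v$, this shows that each $u\in H_v$ dominates a vertex of $H_v$, which gives the first assertion. Applied to $H$, it then shows that every vertex has two outneighbors in $H$. Finally, $N^-_H(v)$ is nonempty and by (b) has no source, so it has at least three vertices.
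\end{proof}

\section{Transversals of Small Cores}

This section concerns a single core. We are guided by the following question:

\smallskip
``What can the set of inneighbors of an outside vertex in a small core look like?''
\smallskip

Let $H$ be a minimal core of $U$. We recursively call $Z\subseteq H$ a \emph{transversal} of $H$ if $Z\neq\emptyset$ and, for every $x\in H\setminus Z$, the set $Z\cap H_x$ is a transversal of $H_x$. The only transversal of a trivial core is the core itself.

\begin{lemma}\label{lem:trace}
Let $H$ be a minimal core of $U$ and let $y\in U$. Then $H\setminus N^+_H(y)$ is a transversal of $H$. In particular, $N^-_H(y)$ is a transversal if $y\notin H$.
\end{lemma}
\begin{proof}
The set is nonempty by Lemma~\ref{lem:core}(c). If $x\in N^+_H(y)$, then $y\in N^-_U(x)$. By induction on $|H|$, the vertices of $H_x$ not dominated by $y$ form a transversal of $H_x$.
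\end{proof}

\begin{lemma}\label{lem:meet}
Let $H$ be a minimal core of $U$ with $|H|\le 11$.
\begin{enumerate}
\item[(a)] Every two transversals of $H$ intersect.
\item[(b)] If $Z$ is a transversal of $H$, then any $x,x'\in H\setminus Z$, not necessarily distinct, have a common inneighbor in $Z$.
\item[(c)] Every two vertices of $U\setminus H$ have a common inneighbor in $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $|H|$, the trivial case being clear.

We begin with (b). If $x=x'$, take any vertex of $Z\cap H_x$. Otherwise, let $x'\succ x$. By Lemma~\ref{lem:trace} and statement (a) for $H_x$, the transversal $Z\cap H_x$ contains a vertex $z$ that $x'$ does not dominate. As $x'\notin Z$, we have $z\neq x'$, so $z$ dominates $\{x,x'\}$.

For (a), suppose that $X$ and $Y$ are disjoint transversals, and let $x\in X$. The set $N^-_Y(x)$ is nonempty by (b). If it has at most two vertices, then (b) for $X$ gives a vertex $x'\in X$ that dominates it. But then $x$ and $x'$ have no common inneighbor in $Y$, contrary to (b). So every vertex of $X$ has at least three inneighbors in $Y$, and vice versa. With $m=|X|+|Y|$, counting the arcs between $X$ and $Y$ gives
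\[
3m\le |X||Y|\le m^2/4 .
\]
Hence $m\ge12$, a contradiction.

Statement (c) follows from (a) and Lemma~\ref{lem:trace}.
\end{proof}

For a nontrivial minimal core $H$ and $z\in H$, we call $\{z\}\cup H_z$ the \emph{cone} at $z$. By Lemma~\ref{lem:min}(a), a cone with at most three vertices is a captain pair. A subset of $H$ is \emph{cone-free} if it contains no cone. The next lemma describes the smallest cone-free transversals.

\begin{lemma}\label{lem:free}
Let $H$ be a nontrivial minimal core of $U$ with $|H|\le11$, let $Z$ be a cone-free transversal of $H$, and let $X=H\setminus Z$. Then $|X|\ge3$ and $|Z|\ge4$, so $|H|\ge7$. If $|Z|=4$, then we can write $Z=\{z_0,z_1,z_2,z_3\}$ so that the following hold.
\begin{enumerate}
\item[(1)] The vertex $z_0$ is the source of $Z$.
\item[(2)] For each $i\in\{1,2,3\}$, some $x_i\in X$ dominates $\{z_0,z_i\}$. No vertex of $X$ dominates two of $z_1,z_2,z_3$.
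\item[(3)] If $\{i,j,k\}=\{1,2,3\}$ and $z_k$ does not dominate $\{z_i,z_j\}$, then no vertex of $U$ dominates $\{z_0,z_i,z_j\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $X\neq\emptyset$. If $|X|\le2$, then by Lemma~\ref{lem:meet}(b) some $z\in Z$ dominates $X$, and the cone at $z$ lies in $Z$. Thus $|X|\ge3$. Lemma~\ref{lem:meet}(b) also says that
\begin{equation}\label{eq:cover}
N^+_Z(x)\cup N^+_Z(x')\neq Z\qquad\text{for all }x,x'\in X. \tag{$*$}
\end{equation}

Every set of one or two vertices of $Z$ is dominated by a vertex of $H$. For one vertex this is Lemma~\ref{lem:min}(a). For two vertices $z'\succ z$ we have $H_z\neq\{z'\}$ because $Z$ is cone-free, so $z'$ has an inneighbor in $H_z$. Call a set of one or two vertices of $Z$ \emph{exposed} if no vertex of $Z$ dominates it. Every exposed set is then dominated by a vertex of $X$. By~\eqref{eq:cover}, $Z$ is not the union of at most two exposed sets.

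If $|Z|\le2$, then $Z$ is itself exposed. If $|Z|=3$, then at least two of its three pairs are exposed. Hence $|Z|\ge4$. From now on let $|Z|=4$.

\smallskip
(1) Suppose that $Z$ has no source. Then each vertex of $Z$ dominates at most one pair in $Z$. Each of the three partitions of $Z$ into two pairs contains a pair that is not exposed. So three vertices have two outneighbors in $Z$ each, which accounts for all six arcs. These three vertices therefore dominate the fourth vertex $z$ and form a directed triangle $C$.

All pairs in $C$ are exposed. By~\eqref{eq:cover}, no vertex of $X$ dominates both $z$ and a vertex of $C$. Hence, within $N^-_H(z)$, the only inneighbor of a vertex of $C$ is its predecessor on $C$. Let $K=H_z$. Since $Z$ is cone-free, $K\not\subseteq C$. Lemma~\ref{lem:min}(a), applied to $K$ and each vertex of $C$, now gives $C\subseteq K$. Moreover, $K_v\subseteq C$ for all $v\in C$. So $C$ is a core of $N^-_U(z)$ properly contained in $K$, a contradiction.

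\smallskip
(2) The pair $\{z_0,z_i\}$ is exposed, which gives $x_i$. A vertex of $X$ dominating the other two vertices of $Z$ would violate~\eqref{eq:cover} together with $x_i$.

\smallskip
(3) We may assume that $z_i\succ z_j$. Let $W=N^-_U(z_j)$ and $K=H_{z_j}$. By (2) and the assumption on $z_k$, the only inneighbor of $z_i$ in $H\cap W$ is $z_0$. Since $K\not\subseteq Z$, Lemma~\ref{lem:min}(a) shows that $z_0\in K$, and then that $z_0$ has an inneighbor $x\in K$. We have $x\in X$ and $x\succ z_j$, so $z_i\succ x$ by (2). Thus $z_i\in N^-_W(x)$. As $z_0\notin K_x$, the vertex $z_i$ has no inneighbor in $K_x$, so $K_x=\{z_i\}$. In particular $z_i\in K$, and necessarily $K_{z_i}=\{z_0\}$. This means that $z_0$ is the source of $N^-_W(z_i)$, which proves (3).
\end{proof}

A \emph{ladder} is a cone-free transversal of size four that induces a transitive tournament. We always label a ladder so that $z_i\succ z_j$ for $i<j$. Under the assumptions of Lemma~\ref{lem:free}, statement (3) gives for a ladder that
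\begin{equation}\label{eq:ladder}
\text{no vertex of $U$ dominates $\{z_0,z_1,z_2\}$ or $\{z_0,z_1,z_3\}$.} \tag{$**$}
\end{equation}
By (2), the vertices $x_1,x_2,x_3$ are distinct, and $N^+_Z(x_i)=\{z_0,z_i\}$.

\begin{lemma}\label{lem:eight}
A minimal core of size $8$ without a captain pair has no ladder.
\end{lemma}
\begin{proof}
Suppose that $Z$ is a ladder of such a core $H$, and write $H\setminus Z=\{x_1,x_2,x_3,s\}$. By Lemma~\ref{lem:min}(b), every two vertices of $H$ have a common inneighbor in $H$.

The set $N^-_H(z_1)\subseteq\{z_0,x_1,s\}$ has no source. So it consists of all three vertices, and $x_1\succ z_0\succ s\succ x_1$. Since $s\succ z_1$, both $z_2$ and $z_3$ dominate $s$. Therefore
\[
N^-_H(z_0)=\{x_1,x_2,x_3\},\quad N^-_H(z_1)=\{z_0,x_1,s\},\quad N^-_H(z_2)=\{z_0,z_1,x_2\}.
\]
Consider in turn the pairs $\{z_2,x_1\}$, $\{z_1,x_2\}$, $\{z_0,s\}$ and $\{z_1,x_3\}$. Each time only one candidate for a common inneighbor is left, and we obtain in turn
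\[
x_2\succ x_1,\qquad s\succ x_2,\qquad x_3\succ s,\qquad x_1\succ x_3 .
\]
It remains to orient the arc between $x_2$ and $x_3$.

\smallskip
Case 1. $x_2\succ x_3$.

The core $K=H_{x_3}$ is nontrivial and lies in $N^-_H(x_3)=\{z_1,z_2,x_1,x_2\}$. The only inneighbor of $z_1$ in this set is $x_1$, so $x_1\in K$ by Lemma~\ref{lem:min}(a). The inneighbors of $x_1$ in this set are $z_2$ and $x_2$, and $x_2\succ z_2$. The same lemma gives $K_{x_1}=\{x_2\}$. However, $x_3,x_1\notin Z$, so $Z\cap K_{x_1}\neq\emptyset$ by the definition of a transversal. This is a contradiction.

\smallskip
Case 2. $x_3\succ x_2$.

Now $K=H_{x_2}$ lies in $N^-_H(x_2)=\{z_1,z_3,s,x_3\}$. In the same way, $s\in K$ and $K_s=\{x_3\}$, although $Z\cap K_s\neq\emptyset$.
\end{proof}

By Lemma~\ref{lem:free}, every transversal of a nontrivial minimal core of size at most 6 contains a cone. We close the section with two consequences.

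\begin{lemma}\label{lem:three}
Let $K$ be a minimal core of $W$ with $|K|\le6$, and let $y_0,y_1,y_2,y_3$ be distinct vertices of $W\setminus K$. Then some vertex of $K$ dominates $y_0$ and at least two of $y_1,y_2,y_3$.
\end{lemma}
\begin{proof}
This is clear if $K$ is trivial. Otherwise, the transversal $N^-_K(y_0)$ contains a cone $\{w\}\cup K_w$. If $w$ dominates two of $y_1,y_2,y_3$, we are done. If not, two of them lie in $N^-_W(w)\setminus K_w$. By Lemma~\ref{lem:meet}(c), they have a common inneighbor in $K_w$, and this vertex also dominates $y_0$.
\end{proof}

\begin{lemma}\label{lem:nested}
Let $H$ be a core of $U$, let $y\in U\setminus H$, and let $K$ be a core of $N^-_U(y)$. If $|H|\le6$ and $|K|\le6$, then $H\cap K\neq\emptyset$.
\end{lemma}
\begin{proof}
Take a counterexample with $|U|$ minimum. We may assume that $H$ and $K$ are minimal cores. Let $W=N^-_U(y)$. A source of $U$ would be a source of $W$ and would lie in both cores, so $H$ is nontrivial. The transversal $N^-_H(y)$ therefore contains a cone $\{z\}\cup H_z$. We have $z\in W\setminus K$ and $H_z\subseteq N^-_W(z)\subseteq N^-_U(z)$. By Lemma~\ref{lem:core}(b), $H_z$ is a core of $N^-_W(z)$, and it is disjoint from $K$. So $(W,K,z,H_z)$ is a smaller counterexample than $(U,H,y,K)$.
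\end{proof}

\section{Tournaments with Two Small $\tau$-Retentive Sets}

We now turn to the second question:

\smallskip
``How many arcs must run between two disjoint $\tau$-retentive sets?''
\smallskip

By Lemma~\ref{lem:core}(a), a $(T_j,T_k)$-$\tau$-retentive tournament has disjoint minimal cores $A$ and $B$ of $V$ with $|A|\le j$ and $|B|\le k$. Throughout this section, $A$ and $B$ denote two disjoint minimal cores of $V$, chosen in this way in the proofs of the theorems. Both are nontrivial, since a source would belong to both. For $a\in A$ and $b\in B$, put
\[
c(a)=|N^-_B(a)|\quad\text{and}\quad c(b)=|N^-_A(b)|.
\]
By Lemma~\ref{lem:trace}, $N^-_B(a)$ is a transversal of $B$ and $N^-_A(b)$ is a transversal of $A$. The following two lemmas also hold with $A$ and $B$ exchanged.

\begin{lemma}\label{lem:cross}
Let $a\in A$ and $b\in B$.
\begin{enumerate}
\item[(a)] If $A$ has a captain pair, then $|B|\ge12$.
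\item[(b)] If $N^-_A(b)$ contains a captain pair of $A$, then $|B_b|\ge12$.
\item[(c)] If $N^-_A(b)$ contains the cone at $a$, then $|A_a|\ge7$ or $|B_b|\ge7$.
\end{enumerate}
\end{lemma}
\begin{proof}
No vertex of $V$ dominates a captain pair of $A$. So (a) and (b) follow from Lemma~\ref{lem:meet}(c), applied to $B$ and to $B_b$, respectively. For (c), let $U=N^-_V(b)$. Then $a\in U\setminus B_b$, and $A_a$ is a core of $N^-_U(a)$ by Lemma~\ref{lem:core}(b). Since $A_a\cap B_b=\emptyset$, the claim follows from Lemma~\ref{lem:nested}.
\end{proof}

The next lemma is the key step. It shows that a vertex with at most four inneighbors in the other core forces a large local core nearby.

\begin{lemma}\label{lem:four}
Suppose that $|A|\le11$, and let $b\in B$ satisfy $|B_b|\le6$ and $c(b)\le4$. Then $N^-_A(b)$ is a ladder $\{z_0,z_1,z_2,z_3\}$ of $A$, and there is a vertex $u\in B_b$ such that
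\[
\{z_1,z_2,z_3\}\subseteq N^+_A(u)\quad\text{and}\quad \{z_0\}\cup A_{z_0}\subseteq N^-_A(u).
\]
Consequently, $|A_{z_0}|\ge7$ or $|B_u|\ge7$.
\end{lemma}
\begin{proof}
Let $Z=N^-_A(b)$. By Lemma~\ref{lem:cross}(c), $Z$ is cone-free. So $|Z|=4$, and $Z$ is as in Lemma~\ref{lem:free}. If $z_1,z_2,z_3$ form a directed triangle, then by Lemma~\ref{lem:free}(3) no vertex dominates $z_0$ and two of them. This contradicts Lemma~\ref{lem:three} for $K=B_b$ and $y_0=z_0$. Hence $Z$ is a ladder.

Apply Lemma~\ref{lem:three} again, now with $y_0=z_1$. We get a vertex $u\in B_b$ that dominates $z_1$ and two of $z_0,z_2,z_3$. By~\eqref{eq:ladder}, $u$ dominates $\{z_1,z_2,z_3\}$, and $z_0\succ u$.

Let $x\in A_{z_0}$. Since $x\succ z_0$, we have $x\notin Z$ and $z_0\notin A_x$. So $Z\cap A_x$ is a transversal of $A_x$ that $u$ dominates. If $u\succ x$, then Lemma~\ref{lem:trace} gives a second transversal of $A_x$ disjoint from this one, contrary to Lemma~\ref{lem:meet}(a). Thus $x\succ u$, and $N^-_A(u)$ contains the cone at $z_0$. The last assertion follows from Lemma~\ref{lem:cross}(c).
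\end{proof}

We first deal with the cases in which one of the two sets has at most seven vertices.

\begin{theorem}\label{thm:small}
There is no $(T_j,T_k)$-$\tau$-retentive tournament with $j\le4$ and $k\le24$.
\end{theorem}
\begin{proof}
Suppose that $|A|\le4$ and $|B|\le24$. Some $b\in B$ has at most 11 inneighbors in $B$, so $|B_b|\le11$. By Lemma~\ref{lem:free}, $N^-_A(b)$ contains a cone. If $c(b)\le3$, this cone is a captain pair. If $c(b)=4$, then $N^-_A(b)=A$. In this case some vertex of $A$ has at most one inneighbor in $A$, and its cone is a captain pair. Both cases contradict Lemma~\ref{lem:cross}(b).
\end{proof}

\begin{theorem}\label{thm:seven}
There is no $(T_j,T_k)$-$\tau$-retentive tournament with $j\le7$ and $k\le14$.
\end{theorem}
\begin{proof}
Suppose that $|A|\le7$ and $|B|\le14$. By Lemma~\ref{lem:cross}(a), $B$ has no captain pair. By Lemma~\ref{lem:min}(c), all its local cores have size at most 11.

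Choose $b\in B$ with at most six inneighbors in $B$. Then $|B_b|\le6$, and all local cores of $A$ also have size at most 6. By Lemma~\ref{lem:cross}(c), $Z=N^-_A(b)$ is cone-free. Lemma~\ref{lem:free} gives $|Z|=4$ and $A\setminus Z=\{x_1,x_2,x_3\}$, and $Z$ is a ladder by Lemma~\ref{lem:four}.

Choose $\{i,\ell\}=\{1,2\}$ so that $x_i\succ x_\ell$. Then $N^-_A(x_i)$ is contained in $\{z_\ell,z_3,x_3\}$ and has the source $z_\ell$. By Lemma~\ref{lem:min}(b), $\{z_\ell,x_i\}$ is a captain pair of $A$.

By Lemma~\ref{lem:meet}(c), some $w\in B_b$ dominates $\{z_0,z_i\}$. By~\eqref{eq:ladder}, we have $z_\ell\succ w$. By Lemma~\ref{lem:meet}(b), $z_0$ and $z_i$ have a common inneighbor in the transversal $N^-_A(w)$. Their only common inneighbor in $A$ is $x_i$, so $x_i\succ w$. Thus $N^-_A(w)$ contains a captain pair while $|B_w|\le11$, contrary to Lemma~\ref{lem:cross}(b).
\end{proof}

We can now prove our main result.

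\begin{theorem}\label{thm:main}
There is no $(T_j,T_k)$-$\tau$-retentive tournament with $j+k\le19$.
\end{theorem}
\begin{proof}
Suppose that $|A|+|B|\le19$, where without loss of generality $|A|\le|B|$. The proofs of Theorems~\ref{thm:small} and~\ref{thm:seven} apply to any two disjoint minimal cores, and they exclude $|A|\le4$ and $5\le|A|\le7$, respectively. So either $|A|=8$ and $|B|\le11$, or $|A|=9$ and $|B|\le10$. We shall contradict the identity
\begin{equation}\label{eq:count}
\sum_{a\in A}c(a)+\sum_{b\in B}c(b)=|A||B|.
\end{equation}

By Lemma~\ref{lem:cross}(a), neither core has a captain pair. So every cone has at least four vertices, and Lemma~\ref{lem:free} gives
\[
c(v)\ge4\qquad\text{for all }v\in A\cup B.
\]
Lemma~\ref{lem:min}(c) applies to both cores. In particular, $|A_a|\le6$ for all $a\in A$. Call a vertex $b\in B$ \emph{large} if $|B_b|\ge7$. Large vertices can exist only if $|B|\ge10$.

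\medskip
\noindent\textbf{Claim.} $\sum_{a\in A}c(a)\ge5|A|$.
\medskip

Let $a\in A$ with $c(a)=4$. Lemma~\ref{lem:four}, with $A$ and $B$ exchanged, gives a ladder $N^-_B(a)=\{z_0,z_1,z_2,z_3\}$ and a vertex $u\in A_a$. We \emph{charge} $a$ to $u$. Since $|A_u|\le6$, we have $|B_{z_0}|\ge7$. The set $B_{z_0}$ is disjoint from the ladder, so $|B|=11$, $|A|=8$, and $B$ is the union of $B_{z_0}$ and the ladder. It follows that $N^+_B(u)=\{z_1,z_2,z_3\}$ and $c(u)=8$.

By Lemma~\ref{lem:free}(2), $z_0$ is the only vertex of $B$ that dominates $N^+_B(u)$. So $z_0$ is determined by $u$, and it dominates $u$ as well as every vertex charged to $u$. Since $c(z_0)\ge4$ and $|A|=8$, at most three vertices are charged to $u$. The surplus $c(u)-5=3$ makes up for their deficits of one each. This proves the claim.

\medskip
Let $d$ be the number of vertices $b\in B$ with $c(b)=4$. By the claim and~\eqref{eq:count},
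\begin{equation}\label{eq:d}
d\ge 5|A|+5|B|-|A||B| .
\end{equation}

\smallskip
Case 1. $|A|=8$ and $|B|\le11$.

Inequality~\eqref{eq:d} gives $d\ge40-3|B|\ge7$. By Lemma~\ref{lem:eight}, $A$ has no ladder. So by Lemma~\ref{lem:four}, every $b$ with $c(b)=4$ is large, and hence $|B|\in\{10,11\}$. A large vertex has at least seven inneighbors in $B$, and every other vertex of $B$ has at least three. Thus $T[B]$ has at least $49+3(|B|-7)\ge58$ arcs. But it has at most $\binom{11}{2}=55$ arcs, a contradiction.

\smallskip
Case 2. $|A|=9$ and $|B|\le10$.

Inequality~\eqref{eq:d} gives $d\ge45-4|B|\ge5$. By Lemma~\ref{lem:four}, every $b$ with $c(b)=4$ is large or has a large vertex in $B_b$.

Let $u$ be large. By Lemma~\ref{lem:min}(c), $u$ has exactly two outneighbors in $B$, and $B_u=N^-_B(u)$. By the same lemma, $u\in B_b$ is possible only if $b$ is the one of these two outneighbors that is dominated by the other. So if there are $m$ large vertices, then there are at most $m$ pairs $(u,b)$ with $u$ large and $u\in B_b$. Each of the $\binom m2$ arcs between large vertices is such a pair in which $b$ is large as well. Therefore
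\[
d\le m+\Bigl(m-\binom m2\Bigr)=\frac{m(5-m)}2\le3,
\]
a contradiction.
\end{proof}

Since distinct minimal $\tau$-retentive sets are disjoint, Theorem~\ref{thm:main} yields the following.

\begin{corollary}\label{cor:19}
Every tournament of size at most $19$ has a unique minimal $\tau$-retentive set.
\end{corollary}

\section{Captains and Schwartz's Conjecture}

Lemma~\ref{lem:meet} also bears on conjectures from~\cite{Yang}. Conjecture~2 there says that the vertices of a directed cycle in the directed domination graph form the only minimal $\tau$-retentive set. It is proved in~\cite{Yang} for cycles through all vertices. We show that up to 24 vertices may lie outside the cycle. We use a theorem of Fisher, Lundgren, Merz and Reid~\cite{FLMR}: the undirected graph underlying a directed domination graph is a forest of caterpillars, or an odd cycle possibly with pendant and isolated vertices. In particular, each of its cycles is odd.

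\begin{theorem}
Let $C$ be the vertex set of a directed cycle in the directed domination graph of $T$. Then $C$ is a minimal $\tau$-retentive set. It is the only one if $|V\setminus C|\le24$, or if $|\tau(T[N^-_V(v)])|\le11$ for all $v\in V\setminus C$.
\end{theorem}
\begin{proof}
For $v\in C$, the set $\tau(T[N^-_V(v)])$ consists of the predecessor of $v$ on the cycle. So $C$ is a minimal $\tau$-retentive set. Let $R$ be another one, and let $v\in R$. The vertex $v$ dominates no two consecutive vertices of the cycle. As the cycle is odd, two consecutive vertices dominate $v$. They lie outside $R$ and have no common inneighbor. The set $\tau(T[N^-_V(v)])\subseteq R$ contains a minimal core of $N^-_V(v)$, so it has at least 12 vertices by Lemma~\ref{lem:meet}(c). Hence every vertex of $R$ has at least 12 inneighbors in $R$, and $|R|\ge25$. Thus both conditions in the theorem fail.
\end{proof}

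Conjecture~3 of~\cite{Yang} says that every captain belongs to $\tau(T)$. We determine the size at which it first fails. The counterexample is a subtournament of the one of Brandt and Seedig~\cite{BS}.

\begin{theorem}
In a tournament $T$ of size at most $13$, every captain belongs to $\tau(T)$. This fails in some tournament of size $14$.
\end{theorem}
\begin{proof}
Let $p$ be the captain of $q$, and suppose that $p\notin\tau(T)$. Then $q\notin\tau(T)$, because $\tau(T)$ is $\tau$-retentive. By Lemma~\ref{lem:meet}(c), a minimal core of $V$ inside $\tau(T)$ has at least 12 vertices. So $|V|\ge14$.

For the second assertion, note that in a tournament of size at most 19, every core of the vertex set contains the tournament equilibrium set. Indeed, by induction on the size such a core is $\tau$-retentive, and then Corollary~\ref{cor:19} applies. The tournament in~\cite{BS} has a $\tau$-retentive set $X=X_1\cup X_2$ of size 12 and two vertices $y,y'\notin X$ that dominate $X_1$ and $X_2$, respectively. Let $U=X\cup\{y,y'\}$. By Lemma~\ref{lem:core}, $X$ is a core of $U$, so $\tau(T[U])\subseteq X$. No vertex of $U$ dominates $\{y,y'\}$, so one of $y,y'$ is the captain of the other in $U$.
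\end{proof}

\section{Conclusion}

We have shown the following. (1) Schwartz's Conjecture holds up to size 19, and two distinct minimal $\tau$-retentive sets in any tournament have at least 20 vertices in total. (2) If one of the two sets has at most 7 vertices, the other has at least 15, and if one has 3 vertices, the other has at least 25. (3) The smallest tournament with a captain outside the tournament equilibrium set has size 14.

We have not determined the size of the smallest counterexample to Schwartz's Conjecture. Five inneighbors per vertex give no contradiction for two sets of size 10. In the example of~\cite{BS}, every vertex has exactly six inneighbors in the other retentive set. By~\eqref{eq:count}, an average of six forces $6(|A|+|B|)\le|A||B|$, and hence $|A|+|B|\ge24$. This suggests studying transversals of size five, together with local cores of size at least seven, as a route to the following statement.

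\begin{conjecture}
Every tournament of size at most $23$ has a unique minimal $\tau$-retentive set.
\end{conjecture}

\end{document}
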